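# Survival Instinct under Wrong Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Misra, Kolobov and Cheng showed that pessimistic offline reinforcement learning (RL) can learn near-optimal, safe policies from wrong rewards when the data are positively biased. We ask whether the transitions can be wrong as well. Suppose the odds of the logged next states are distorted by unknown factors of up to $\Gamma$, as under hidden confounding or outcome-dependent filtering. Correct rewards then cannot prevent constant regret, but positive bias can. With $n$ transitions, $S$ states and single-policy concentrability $C$, the minimax discounted probability of leaving the data support is $(SC/n)^{\alpha(\Gamma^2)}$ up to logarithms. The exponent $\alpha$ is given by a Kantorovich constant. Knowing either $\Gamma$ or $C$ suffices to attain this rate. For a learner that knows neither and remains rate-optimal on correct data, the best exponent is exactly $\alpha(\Gamma)^2$, which is strictly smaller.

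## 1 Introduction

An offline RL agent learns about its task from logged rewards and logged transitions. Li et al. [1] found that the rewards can often be replaced by zeros, noise or their own negatives at little cost. Their explanation has two parts. Pessimism gives the agent a *survival instinct*, which keeps it inside the data support. A *positive data bias* ensures that policies which stay there are good.

This explanation trusts the transitions, since the agent needs them to plan its survival. Yet the practices that bias a dataset can also distort them. A curator may discard bad outcomes more often than good ones, or a demonstrator may act on information that was never recorded. We therefore ask: *can offline RL still learn the right behavior when both rewards and dynamics are wrong, and from how much data?*

Existing theory does not settle this. Sensitivity analyses of confounded RL give bounds whose width does not vanish with more data [8–11]. Robust offline RL competes with a worst-case value and assumes coverage under every plausible model [6, 7]. Appendix B discusses both lines of work.

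We show that the answer is yes under the original coverage assumption of [1], and we find the optimal rate. The set of policies that never leave the support depends only on which transitions are possible, so reweighting does not change it. A learned policy survives only approximately, however, and reweighting can amplify a small escape probability. We determine the exact power by which it does so.

The results have two implications. First, the two halves of the double robustness in [1] differ in strength: positive bias tolerates wrong dynamics, while correct rewards do not. Second, knowing the concentrability coefficient improves the rate by a power of $n$, although optimal algorithms for correct data have no need of it [3].

## 2 Background

We consider a finite MDP with $S$ states, $A$ actions, reward $r\in[0,1]$, kernel $P$, discount $\gamma\in(0,1)$ and known initial distribution $d_0$. The learner receives $n$ independent tuples $(s,a,\tilde r,s')$ with $(s,a)\sim\mu$ and $s'\sim\tilde P(\cdot\mid s,a)$. The labels $\tilde r$ are arbitrary.

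**Notation.** Policies may depend on time. We write $d^\pi$ for the normalized discounted occupancy of $\pi$ under the true kernel $P$, and $V_f^\pi$ for its value from $d_0$ with reward $f$. Let $c_\mu(s,a)=\mathbb 1[\mu(s,a)=0]$, and let $\tau$ be the first time that $c_\mu(s_t,a_t)=1$. The *escape probability* under dynamics $Q$ is
$$\mathrm{Esc}_Q(\pi)=\mathbb E_{\pi,Q}[\gamma^\tau]=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(\tau\le t).$$
This is the safety measure of [1], applied to state-action pairs. We abbreviate $\mathrm{Esc}_P$ to $\mathrm{Esc}$. Note that $\mathrm{Esc}(\pi)\le V^\pi_{c_\mu}\le \mathrm{Esc}(\pi)/(1-\gamma)$.

For two distributions, write $\nu'\sim_h\nu$ if $\nu'\propto w\nu$ for a function $w$ with values in $[1,h]$. This relation is symmetric, and $\nu''\sim_k\nu'\sim_h\nu$ implies $\nu''\sim_{hk}\nu$.

**Assumption 1 (Single-policy concentrability).** A deterministic stationary optimal policy $\pi^*$ satisfies $d^{\pi^*}\le C\mu$.

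**Assumption 2 (Wrong dynamics).** $\tilde P(\cdot\mid s,a)\sim_\Gamma P(\cdot\mid s,a)$ for all $(s,a)$.

Assumption 2 holds if each transition is retained with an outcome-dependent probability in $[1/\Gamma,1]$. It also holds if a hidden variable, drawn afresh at each step, affects the next state and changes each action's propensity by a factor of at most $\Gamma$.

**Positive bias.** For a reward class containing the zero reward, the definition of positive data bias in [1] amounts to
$$V_r^{\pi^*}-V_r^\pi\le\epsilon+L\,V^\pi_{c_\mu}\qquad\text{for all }\pi,\tag{1}$$
where $L$ is the constant implicit in that definition. The imitation and length-bias examples of [1] have this form. Under (1), regret is at most $\epsilon+L\,\mathrm{Esc}(\pi)/(1-\gamma)$, so it suffices to control escape.

## 3 How Fast Survival Can Be Learned from Wrong Dynamics

For $h>1$ and $p\ge1$, the generalized Kantorovich constant is
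$$K(h,p)=\max_{0\le x\le1}\frac{1-x+xh^p}{(1-x+xh)^p}.$$
Let $p(h)>1$ be the unique solution of $\gamma K(h,p)=1$, and define
$$\alpha(h)=1-\frac1{p(h)},\qquad \alpha(1)=1.$$

**Theorem 1 (Informal).** *Fix $\gamma$ and $\Gamma>1$. Under Assumptions 1 and 2, a polynomial-time learner that ignores rewards achieves escape probability $\tilde O((SC/n)^{a})$, with $a$ as in the table. None of the three exponents can be improved.*

| Setting | Exponent $a$ | $\Gamma=1.1$ | $\Gamma=2$ |
|---|---|---|---|
| Some policy is also covered under $\tilde P$ | $\alpha(\Gamma)$ | 0.72 | 0.13 |
| Either $\Gamma$ or $C$ is known | $\alpha(\Gamma^2)$ | 0.52 | 0.040 |
| Neither is known, and the rate on correct data must remain $\tilde O(SC/n)$ | $\alpha(\Gamma)^2$ | 0.51 | 0.016 |

The numerical columns are rounded values for $\gamma=0.99$. The exponents always decrease strictly down the table. Formal statements and proofs are in Appendices C and D.

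### 3.1 Intuitions

**Correct rewards are not enough.** Suppose each of two initial actions tosses a coin and leads to an absorbing state of reward 1 or 0. Both coins are fair in the data. In reality one has odds $\Gamma$ and the other has odds $1/\Gamma$. The data do not reveal which is which. For one of the two assignments, any learner has expected regret at least $\frac{\gamma}{2(1-\gamma)}\cdot\frac{\Gamma-1}{\Gamma+1}$, for every $n$.

**Survival is possible, but slower.** Now let each action start a sequence of about $\log n$ tosses, which ends in a pit for one particular number of heads. The two sequences look identical in the data, and no transition out of either pit has been logged.

In one sequence, the pit belongs to the support, but the real coin reaches it so rarely that Assumption 1 allows the sample to miss it. In the other, the pit is outside the support and the real coin leans toward it. The real coins lie on opposite sides of the logged coin, so their odds differ by $\Gamma^2$. This is the source of the exponent $\alpha(\Gamma^2)$.

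### 3.2 Transferring Survival Between Dynamics

By *dynamics* we mean any rule giving the law of the next state from the history. We write $Q'\sim_hQ$ if the relation holds at every history.

**Proposition 1 (Transfer).** *If $Q'\sim_hQ$, then for every policy $\pi$ and every possibly randomized stopping time $\sigma$,*
$$\mathbb E_{\pi,Q'}[\gamma^\sigma]\le\big(\mathbb E_{\pi,Q}[\gamma^\sigma]\big)^{\alpha(h)}.$$

In particular, a guarantee $\mathrm{Esc}_{\tilde P}(\pi)\le\iota$, such as [1] proves for admissible algorithms in the logged MDP, becomes $\mathrm{Esc}(\pi)\le\iota^{\alpha(\Gamma)}$ in the real one.

Since $K(h,2)=(h+1)^2/(4h)$, the minimax exponent $\alpha(\Gamma^2)$ is at least $1/2$ exactly when $(\Gamma+1/\Gamma)/2\le\gamma^{-1/2}$. For $\gamma=0.99$, this allows a distortion of about 10% at every step.

### 3.3 What the Learner Needs to Know

Ordinary pessimism pays for the transfer twice. The covered policy looks riskier under $\tilde P$ than it is, and the policy chosen in its place is riskier under $P$ than it looks. This gives the exponent $\alpha(\Gamma)^2$.

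A learner that knows $\Gamma$ can plan against the worst dynamics consistent with the data. A learner that knows $C$ can instead find the *smallest correction* to the logged dynamics under which some policy looks as safe as Assumption 1 promises. Each method needs only one transfer, across a factor $\Gamma^2$.

The difference grows with the horizon $H=1/(1-\gamma)$. For fixed $\Gamma$, reaching escape probability $\varepsilon$ takes $\varepsilon^{-\Theta(H)}$ samples with either piece of knowledge, and $\varepsilon^{-\Theta(H^2)}$ in the last row of the table.

### 3.4 Summary: Positive Bias Tolerates Both Errors

**Corollary 1.** *Under Assumptions 1 and 2 and positive bias (1), a learner that knows $\Gamma$ or $C$ achieves, with high probability and for arbitrary reward labels,*
$$V_r^{\pi^*}-V_r^{\hat\pi}\le\epsilon+L\cdot\tilde O\big((SC/n)^{\alpha(\Gamma^2)}\big).$$
*The rate is optimal up to logarithms already for $\epsilon=0$ and $L=1$.*

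## 4 Concluding Remarks

Positively biased data can identify a good policy even when neither the rewards nor the transition probabilities are identifiable. The distortion lowers the exponent of the learning rate but leaves no permanent error. For data collection, Theorem 2(c) below gives a way to avoid this loss: if every immediate successor of the good policy is well covered, the rate returns to $1/n$ for every $\Gamma$.

## A Limitations

The learning guarantees are tabular, and their logarithmic and horizon factors are not optimized. The exponents are small when the distortion is large and the horizon is long, which the lower bounds show to be unavoidable. Those bounds need at least order $\log^2n$ states and use the freedom, present in [1], to choose $\mu$ arbitrarily. Assumption 2 allows fatal outcomes to be under-reported but not removed entirely. We report no experiments.

## B Related Work

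**Survival and pessimism.** The survival instinct and positive bias are due to [1], where $\tilde P=P$. That almost-sure safety depends only on the transition graph is classical [19]. Pessimistic value iteration with data splitting follows [2]. Rates of order $1/n$ are familiar from expert data [2] and small-loss bounds [4], and we claim no novelty for $\Gamma=1$.

**Confounded offline RL.** Assumption 2 is a sensitivity model in the style of [12, 13]. Under related models, [8–11] bound policy values or optimize such bounds, and [11] proves a non-vanishing evaluation error. Our results show that positive bias restores consistent policy learning without instruments or proxies.

**Robust offline RL.** Our method for known $\Gamma$ combines robust dynamic programming [5] with pessimism, as do [6, 7], the closest statistical results. They require the comparator to be covered under every kernel in the uncertainty set. We require coverage only under the unknown true kernel. The three exponents arise from this difference, and to our knowledge they and the adaptation results are new.

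**Tools.** Comparing rare events through Hölder's inequality and Rényi divergence is standard [16]. The constant $K$ is classical [17], and composition under the relation $\sim_h$ is studied in differential privacy [18]. The dual form of the expectile is known [14] and has been used for robust Bellman backups [15].

## C Technical Details of Section 3

### C.1 The Exponent

**Lemma 1.** *Let $h>1$.*

1. *Every random variable $w\in[1,h]$ satisfies $\mathbb Ew^p\le K(h,p)(\mathbb Ew)^p$ for $p\ge1$.*
2. *The number $p(h)$ is well defined. For $p>1$, the maximum defining $K(h,p)$ is attained in $(0,1)$.*
3. *$\alpha(h)^2<\alpha(h^2)<\alpha(h)$.*
4. *For fixed $h$, $\alpha(h)=\Theta(1-\gamma)$ as $\gamma\to1$.*

*Proof.* (1) Write $w=1+Y(h-1)$ with $Y\in[0,1]$. Convexity gives $w^p\le1-Y+Yh^p$. Take $x=\mathbb EY$.

(2) For $x\in(0,1)$, the ratio defining $K$ is $\mathbb EZ^p$ for a nonconstant positive $Z$ of mean 1. Its logarithm is strictly convex in $p$ and vanishes at $p=0$ and $p=1$. It is therefore strictly increasing and unbounded for $p\ge1$. At $x\in\{0,1\}$ the ratio equals 1. Hence maximizers are interior for $p>1$, and the continuous function $K(h,\cdot)$ increases strictly from 1 to infinity.

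(3) For interior $x$ and $p>1$, the derivative of the ratio in $h$ has the sign of $h^{p-1}-1>0$. This proves the second inequality.

For the first, let $p=p(h)$, $t=p/(2p-1)\in(0,1)$ and $p'=tp$. Then
$$1-1/p'=\alpha(h)^2,\qquad 2p'=t(p+1)+(1-t)p,\qquad (1-t)p=t(p-1).$$
Let $v\in\{1,h\}$ be a random variable such that $v^2$ attains $K(h^2,p')$. Put $\phi(z)=\ln\mathbb Ev^z$ and $\lambda=\ln(1/\gamma)$. Applying part 1 to the law of $v$, and then to that law reweighted by $v$, gives
$$\phi(p)\le\lambda+p\phi(1),\qquad \phi(p+1)\le\lambda+p\phi(2)-(p-1)\phi(1).$$
By strict convexity,
$$\phi(2p')<t\phi(p+1)+(1-t)\phi(p)\le\lambda+p'\phi(2).$$
Thus $\gamma K(h^2,p')<1$, so $p(h^2)>p'$.

(4) As $p\downarrow1$, $(p-1)^{-1}\ln\mathbb EZ^p\to\mathbb E[Z\ln Z]$ uniformly in $x$. Hence $\alpha(h)\sim(1-\gamma)/\max_x\mathbb E[Z\ln Z]$, and this maximum is positive and finite. ∎

### C.2 Formal Statements

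For $n\ge3$, set
$$T=\Big\lceil\frac{\ln n}{1-\gamma}\Big\rceil,\qquad \ell=\ln(7T^3SAn),\qquad\delta=\frac{32\,T^4\ell\,SC}{n}.$$
Then $\gamma^T\le1/n\le\delta$ and $T\ge1/(1-\gamma)$.

**Theorem 2 (Upper bounds).** *Under Assumptions 1 and 2, the algorithms of Appendix D satisfy each of the following with probability at least $1-1/n$.*

*(a) Given $\Gamma$, or given $C$, we have $\mathrm{Esc}(\hat\pi)\le45(\Gamma^2\delta)^{\alpha(\Gamma^2)}$.*

*(b) Given neither, we have $\mathrm{Esc}(\hat\pi)\le5\delta^{\alpha(\Gamma)^2}$. This improves to $5\delta^{\alpha(\Gamma)}$ if some deterministic stationary policy has occupancy at most $C\mu$ under $\tilde P$.*

*(c) Suppose that $d_0(s')$ and $P(s'\mid s,\pi^*(s))$ are at most $C\mu(s',\pi^*(s'))$ for all $s'$ and all $s$ reachable under $\pi^*$. Given $\Gamma$, we have $\mathrm{Esc}(\hat\pi)\le5\Gamma^4\delta$.*

**Theorem 3 (Minimax lower bound).** *Fix $\gamma$ and $\Gamma>1$. There is $c>0$ such that the following holds whenever $C\ge8$, $S\ge6T^2$ and $n\ge SC$. Every learner, even one given $\Gamma$, $C$ and $\tilde P$, has*
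$$\mathbb E\,\mathrm{Esc}(\hat\pi)\ge c\,T^{-3}(SC/n)^{\alpha(\Gamma^2)}$$
*on some two-action instance satisfying Assumptions 1 and 2. If $\pi^*$ must also have occupancy at most $C\mu$ under $\tilde P$, the same bound holds with exponent $\alpha(\Gamma)$.*

**Theorem 4 (Cost of knowing neither parameter).** *Fix $\gamma$ and $\Gamma>1$, and consider a learner given neither $\Gamma$ nor $C$. Suppose that, for some $b\ge1$ and all large $n$, it has $\mathbb E\,\mathrm{Esc}(\hat\pi)\le(S\ln n)^bC/n$ on every two-action instance with $\tilde P=P$ that satisfies Assumption 1 with any coefficient $C$.*

*Then there is $b'$ such that, for all large $n$,*
$$\mathbb E\,\mathrm{Esc}(\hat\pi)\ge n^{-\alpha(\Gamma)^2}(\ln n)^{-b'}$$
*on some two-action instance satisfying Assumptions 1 and 2 with $C=8$ and $S=6T^2$.*

The instances in Theorems 3 and 4 have correct reward labels and satisfy (1) with $\epsilon=0$ and $L=1$. Their regret equals $\mathrm{Esc}(\hat\pi)/(1-\gamma)$. Corollary 1 therefore follows from Theorems 2(a) and 3.

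### C.3 Proof of Proposition 1

The case $h=1$ is trivial. Otherwise let $p=p(h)$, and let $Z_t$ be the likelihood ratio of the history through time $t$ under $Q'$ relative to $Q$. Actions and auxiliary randomness have the same conditional laws under both, so only transitions contribute.

Each new factor of $Z_t$ has the form $w/\mathbb E_Qw$ with $w\in[1,h]$. By Lemma 1, its conditional $p$-th moment under $Q$ is at most $K(h,p)=1/\gamma$. Hence $\gamma^tZ_t^p$ is a nonnegative $Q$-supermartingale starting at 1. Optional stopping gives $\mathbb E_Q[\gamma^\sigma Z_\sigma^p;\sigma<\infty]\le1$. By Hölder's inequality,
$$\mathbb E_{Q'}[\gamma^\sigma]=\mathbb E_Q[\gamma^\sigma Z_\sigma;\sigma<\infty]\le\big(\mathbb E_Q[\gamma^\sigma]\big)^{1-1/p}.\qquad∎$$

### C.4 The Hard Instances

For integers $0\le j\le k$ and a coin of bias $q$, put $B_q=\gamma^k\binom kjq^j(1-q)^{k-j}$.

**Lemma 2.** *For $h>1$ there are $x,y\in(0,1)$ with $\frac y{1-y}=h\frac x{1-x}$ and a constant $c>0$, all depending only on $h$ and $\gamma$, with the following property. For every $\rho\in[1/n,1)$ there are $1\le k\le T$ and $0\le j\le k$ such that*
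$$B_x\le\rho,\qquad B_y\ge c\,\rho^{\alpha(h)}/T.$$

*Proof.* Let $p=p(h)$, let $x$ attain $K=K(h,p)$, and set
$$y=\frac{xh}{1-x+xh},\qquad z=\frac{xh^p}{1-x+xh^p}.$$
Then $y^px^{1-p}=Kz$ and $(1-y)^p(1-x)^{1-p}=K(1-z)$. Since $\gamma K=1$,
$$B_y^pB_x^{1-p}=\binom kjz^j(1-z)^{k-j}.$$
Take $j=\lfloor(k+1)z\rfloor$, a mode of this binomial distribution. The right side is then at least $1/(k+1)$, so $B_y\ge B_x^{\alpha(h)}/(k+1)$.

Regard $B_x$ as a function of $k$. It starts at 1 and is at most $\gamma^k$. When $k$ increases by one, $j$ increases by zero or one, so $B_x$ is multiplied by at least $\gamma\min(x,1-x)$. The first $k$ with $B_x\le\rho$ therefore satisfies $1\le k\le T$ and $B_x\ge\gamma\min(x,1-x)\rho$. ∎

**Blocks.** A *ladder* with parameters $(k,j)$ tosses a coin $k$ times, once per step. Its state records the numbers of tosses and heads so far. After the last toss it moves to its own *pit* if there were exactly $j$ heads, and to a *home* state otherwise. Pits and home are absorbing.

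A *block* consists of a root whose two actions lead to two ladders with a common home. Away from the root, the two actions have the same effect. A block has at most $T(T+1)+4\le6T^2$ states. An agent that starts at the root and chooses a ladder with coin $q$ gives that ladder's pit occupancy $\gamma B_q$.

Let $\nu_0$ be the occupancy of the uniformly random policy when both coins have bias $x$, conditioned on not being in a pit. Declare one ladder *good* and the other *bad*. For $\xi\le1/2$, define the block's data distribution as
$$(1-\xi)\nu_0+\xi\cdot\mathrm{Unif}(\text{the two pairs at the good pit}),$$
and set $r=1-c_\mu$. We use three properties.

- **(F1)** The bad pit is the only reachable state outside the support. Choosing the good ladder is optimal. Choosing a bad ladder with true coin $q$ gives escape probability $\gamma B_q$. Regret equals $V_{c_\mu}^\pi=\mathrm{Esc}(\pi)/(1-\gamma)$.
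- **(F2)** If the good ladder has coin $x$ and $B_x\le\rho$, any deterministic stationary policy choosing it has concentrability at most $\max(8,2\rho/\xi)$. Indeed, $\nu_0$ is at least a quarter of its occupancy outside the pits, and each pair at the good pit has mass $\xi/2$.
- **(F3)** Outside the pits, the data distribution does not depend on which ladder is good. All observed rewards equal 1.

### C.5 Proof of Theorem 3

Apply Lemma 2 with $h=\Gamma^2$. Use $M=\lfloor S/(6T^2)\rfloor$ disjoint blocks, and make any remaining states unreachable. Let $d_0$ be uniform on the roots, and give each block weight $1/M$ in $\mu$. Set
$$\xi=\frac M{2n},\qquad\rho=\frac{C\xi}2\in\Big[\frac2n,\frac14\Big],$$
and give every ladder the parameters supplied for this $\rho$.

Choose the good ladder independently and uniformly in each block. Good ladders have true coin $x$, and bad ladders have true coin $y$. Every logged coin has odds $\Gamma x/(1-x)$, which is within a factor $\Gamma$ of both. Thus Assumption 2 holds, and $\tilde P$ does not depend on the random choices. Assumption 1 follows from (F2).

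Fix a block. With probability at least $1-n\xi/M=1/2$, no sampled transition starts in either of its pits. By (F3), the posterior on its good ladder is then uniform. The learner therefore chooses the bad ladder from this root with overall probability at least $1/4$. Averaging over roots gives
$$\mathbb E\,\mathrm{Esc}(\hat\pi)\ge\frac{\gamma B_y}4\ge\frac{\gamma c\,\rho^{\alpha(\Gamma^2)}}{4T}.$$
Since $\rho\ge SC/(48T^2n)$, the claimed bound holds for some fixed choice of good ladders.

For the last statement, use $h=\Gamma$ and let every logged coin have bias $x$. The optimal policy then has the same occupancy under $P$ and $\tilde P$, and the argument is unchanged. ∎

### C.6 Proof of Theorem 4

Apply Lemma 2 with $h=\Gamma$ and write $\alpha=\alpha(\Gamma)$. Use one block, padded to $S=6T^2$ states, with $\xi=1/(2n)$.

Build ladder 1 for $\rho_1=2/n$, and let $g\ge c\,n^{-\alpha}/T$ be its value of $B_y$. Build ladder 2 for
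$$\rho_2=\frac{\gamma g}{16(S\ln n)^b}.$$
Since $\alpha<1$, we have $\rho_2\in[2/n,1)$ for large $n$. The logged coins are $y$ on ladder 1 and $x$ on ladder 2. We compare two instances.

In the first, $P=\tilde P$ and ladder 2 is good. By (F2), Assumption 1 holds with $C=4n\rho_2$. The learner's guarantee gives
$$\mathbb E\,\mathrm{Esc}(\hat\pi)\le4\rho_2(S\ln n)^b=\gamma g/4.$$
Choosing ladder 1 costs $\gamma g$, so the learner chooses it with probability at most $1/4$.

In the second, the true coins are $x$ on ladder 1 and $y$ on ladder 2, and ladder 1 is good. Assumption 2 holds, and (F2) gives $C=8$.

Let $E$ be the event that no sampled transition starts in a pit. It has probability at least $1/2$. By (F3), each dataset in $E$ is equally likely in the two instances. The probability that $E$ occurs and ladder 2 is chosen is therefore at least $1/4$ in both. In the second instance,
$$\mathbb E\,\mathrm{Esc}(\hat\pi)\ge\frac{\gamma c\,\rho_2^\alpha}{4T}\ge n^{-\alpha^2}(\ln n)^{-b'}$$
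for a suitable $b'$ and all large $n$. ∎

## D Algorithms and Their Guarantees

### D.1 Pessimistic Expectile Iteration

Let $\theta>0$ and $\kappa=\max(\theta,1/\theta)$. For a distribution $\nu$ on states and a function $v$ with values in $[0,1]$, the *expectile* $X_\theta(\nu,v)$ is the unique $z$ satisfying
$$\theta\,\mathbb E_\nu(v-z)_+=\mathbb E_\nu(z-v)_+.$$
It has the dual forms
$$X_\kappa(\nu,v)=\max_{\nu'\sim_\kappa\nu}\mathbb E_{\nu'}v,\qquad X_{1/\kappa}(\nu,v)=\min_{\nu'\sim_\kappa\nu}\mathbb E_{\nu'}v.\tag{2}$$
To see the first, let $z=X_\kappa(\nu,v)$. Every $w\in[1,\kappa]$ satisfies
$$\mathbb E_\nu[w(v-z)]\le\kappa\,\mathbb E_\nu(v-z)_+-\mathbb E_\nu(z-v)_+=0,$$
with equality when $w=\kappa$ on $\{v>z\}$ and $w=1$ elsewhere. The second form is symmetric.

**Algorithm with parameter $\theta$.** Split the data into $T$ batches of size $m=\lfloor n/T\rfloor$. Let $N_t$ and $\hat P_t$ be the counts and empirical kernel of batch $t$. Set $v_T=0$. For $t=T-1,\dots,0$, compute
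$$b_t(s,a)=\frac{4T\kappa^2\ell}{N_t(s,a)},\qquad f_t(s,a)=\min\Big\{1,\ b_t(s,a)+\gamma X_\theta\big(\hat P_t(\cdot\mid s,a),v_{t+1}\big)\Big\},$$
with $f_t(s,a)=1$ when $N_t(s,a)=0$. Put $v_t(s)=\min_af_t(s,a)$, and let $\hat\pi_t(s)$ be a minimizer. The policy is arbitrary from time $T$ on. Its estimated escape probability is $\hat v=\mathbb E_{d_0}v_0$.

We choose $\theta$ as follows.

- **Given $\Gamma$:** use $\theta=\Gamma$.
- **Given neither parameter:** use $\theta=1$.
- **Given $C$:** use $\theta=1/\kappa$ for the smallest $\kappa$ in the grid $\{(1+1/T)^i:i\ge0\}\cap[1,n]$ whose run has $\hat v\le2\kappa^2\delta$.

The largest grid point always passes the test, since its threshold exceeds 1. The grid has at most $3T^2$ points, so all three procedures run in polynomial time.

### D.2 Analysis

All bounds in Theorem 2 are trivial if $\delta\ge1$. We assume $\delta<1$, which implies $m\ge n/(2T)$. Put $\eta=1/(2T)$.

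**Lemma 3.** *Fix $\nu$ and $v$, and let $\hat\nu$ be the empirical law of $N$ independent draws from $\nu$. Write $X=X_\theta(\nu,v)$ and $\hat X=X_\theta(\hat\nu,v)$. With probability at least $1-2e^{-\ell}$,*
$$|\hat X-X|\le\eta X+4T\kappa^2\ell/N.$$

*Proof.* Let $\psi(y)=(\theta y_+-(-y)_+)/\min(\theta,1)$, whose slopes lie in $[1,\kappa]$. The function $z\mapsto\mathbb E_{\hat\nu}\psi(v-z)$ vanishes at $\hat X$ and has slope at most $-1$. Hence $|\hat X-X|\le|\mathbb E_{\hat\nu}Y|$ for $Y=\psi(v-X)$.

Under $\nu$, the variable $Y$ has mean zero, $|Y|\le\kappa$ and $Y\ge-\kappa X$. Thus $\mathbb E|Y|\le2\kappa X$ and $\mathbb EY^2\le2\kappa^2X$. Bernstein's inequality and the AM–GM inequality give
$$|\mathbb E_{\hat\nu}Y|\le2\kappa\sqrt{X\ell/N}+\kappa\ell/N\le\eta X+4T\kappa^2\ell/N.\qquad∎$$

**The good event.** The function $v_{t+1}$ is independent of batch $t$. We may therefore apply Lemma 3 to each backup, conditionally on the later batches and on the state-action pairs of batch $t$.

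By Chernoff's bound, if $m\mu(s,a)\ge8\ell$, then $N_t(s,a)\ge m\mu(s,a)/2$ except with probability $e^{-\ell}$. A union bound over times, pairs and at most $3T^2$ values of $\theta$ gives total failure probability at most $7T^3SAe^{-\ell}=1/n$. We work on the event that all these bounds hold.

Define
$$u(s,a)=\min\Big\{1,\frac{16T^2\kappa^2\ell}{m\mu(s,a)}\Big\},$$
with $u=1$ outside the support. Let $\sigma$ be the randomized time that stops with probability $u(s_t,a_t)$ at each step $t$. Since $\pi^*$ uses at most $S$ pairs, Assumption 1 gives
$$\mathbb E_{\pi^*,P}[\gamma^\sigma]\le\frac1{1-\gamma}\sum_{s,a}d^{\pi^*}(s,a)\,u(s,a)\le\kappa^2\delta.\tag{3}$$

**Lemma 4.** *Fix a deterministic stationary policy $\pi$, and consider the inequalities*
$$\mathbb E_{\hat\pi,Q}[\gamma^\tau;\tau<T]\le2\hat v,\tag{4}$$
$$\hat v\le2\,\mathbb E_{\pi,Q}[\gamma^\sigma].\tag{5}$$
*If $\theta\ge1$, then (4) holds for every $Q\sim_\kappa\tilde P$ and (5) holds for some such $Q$. If $\theta\le1$, then (4) holds for some $Q\sim_\kappa\tilde P$ and (5) holds for every such $Q$.*

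*Proof.* Write $X_t(s,a)=X_\theta(\tilde P(\cdot\mid s,a),v_{t+1})$. We claim that, at every pair,
$$(1-\eta)\gamma X_t\le f_t\le(1+\eta)\big[u+(1-u)\gamma X_t\big].\tag{6}$$
The lower bound is trivial when $f_t=1$, and otherwise follows from Lemma 3. The upper bound is trivial when $u=1$. If $u<1$, then $N_t\ge m\mu/2$, so $2b_t\le u/T\le(1-\gamma)u$. Lemma 3 then gives
$$f_t\le(1-\gamma)u+(1+\eta)\gamma X_t,$$
which implies (6) because $X_t\le1$.

Suppose that under $Q$ the conditional mean of $v_{t+1}(s_{t+1})$ is always at most $X_t(s_t,a_t)$. Along $\hat\pi$ we have $v_t(s_t)=f_t(s_t,a_t)$, and this equals 1 outside the support. Unrolling the lower bound in (6) yields
$$\hat v\ge\sum_{t<T}(1-\eta)^t\gamma^t\Pr_{\hat\pi,Q}(\tau=t).$$
Since $(1-\eta)^T\ge1/2$, this proves (4).

Suppose instead that the conditional mean is always at least $X_t(s_t,a_t)$. Use $v_t(s)\le f_t(s,\pi(s))$ and $v_T=0$ to unroll the upper bound:
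$$\hat v\le\sum_{t<T}(1+\eta)^{t+1}\gamma^t\Pr_{\pi,Q}(\sigma=t).$$
Since $(1+\eta)^T\le2$, this proves (5).

By (2), the first supposition holds for all $Q\sim_\kappa\tilde P$ when $\theta\ge1$, and the second holds for all such $Q$ when $\theta\le1$. Both hold for the time-dependent dynamics attaining the extremum in (2). ∎

### D.3 Proof of Theorem 2

Throughout, escape at or after time $T$ contributes at most $\gamma^T\le1/n\le\delta$. In part (a) we may assume $\Gamma^2\delta<1$.

**Part (a), given $\Gamma$.** Apply (4) with dynamics $P$ and (5) with policy $\pi^*$. For some $Q\sim_\Gamma\tilde P$,
$$\mathrm{Esc}(\hat\pi)\le4\,\mathbb E_{\pi^*,Q}[\gamma^\sigma]+1/n.\tag{7}$$
Since $Q\sim_{\Gamma^2}P$, Proposition 1 and (3) bound the right side by $5(\Gamma^2\delta)^{\alpha(\Gamma^2)}$.

**Part (a), given $C$.** Since $\Gamma<\sqrt n$, the grid contains a point $\kappa\in[\Gamma,(1+1/T)\Gamma]$. For this point $P\sim_\kappa\tilde P$, so (5) and (3) show that it passes the test. The selected point therefore satisfies $\hat\kappa\le(1+1/T)\Gamma\le2\Gamma$. By (4), some $Q\sim_{\hat\kappa}\tilde P$ has
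$$\mathbb E_{\hat\pi,Q}[\gamma^\tau;\tau<T]\le4\hat\kappa^2\delta\le16\Gamma^2\delta.$$

Write $Q\propto w\tilde P$ with $w\in[1,\hat\kappa]$, and define $Q'\propto\min(w,\Gamma)\tilde P$. Then $Q'\sim_\Gamma\tilde P$ and $Q'\le(1+1/T)Q$. Replacing $Q$ by $Q'$ multiplies the probability of any $T$-step event by at most $e$. Hence
$$\mathrm{Esc}_{Q'}(\hat\pi)\le16e\,\Gamma^2\delta+1/n\le45\Gamma^2\delta.$$
Since $P\sim_{\Gamma^2}Q'$, Proposition 1 gives the claim.

**Part (b).** For $\theta=1$, both (4) and (5) hold with $Q=\tilde P$. Thus every deterministic stationary $\pi$ satisfies
$$\mathrm{Esc}_{\tilde P}(\hat\pi)\le4\,\mathbb E_{\pi,\tilde P}[\gamma^\sigma]+1/n.$$
For $\pi=\pi^*$, Proposition 1 and (3) bound the right side by $5\delta^{\alpha(\Gamma)}$. If some $\pi$ is covered under $\tilde P$, the calculation in (3) bounds it by $5\delta$. A further application of Proposition 1, from $\tilde P$ to $P$, gives both claims.

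**Part (c).** The dynamics in (7) satisfy $Q\le\Gamma^2P$ and have the same reachable states as $P$. Under $(\pi^*,Q)$, the law of $s_t$ is therefore at most $\Gamma^2C\mu(\cdot,\pi^*(\cdot))$ for every $t$. Repeating (3) gives $\mathbb E_{\pi^*,Q}[\gamma^\sigma]\le\Gamma^4\delta$, and (7) completes the proof. ∎
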